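# The Approximability of the Bottleneck and Balanced Nozzle Guide Vane Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

LaRusic's thesis proposes two models for sequencing the $n$ guide vanes of a gas turbine: the bottleneck TSP and the balanced TSP on a matrix of squared deviations in flow area. We show that the two are very far apart. The bottleneck model has a polynomial-time 4-approximation, and no smaller constant is possible unless P=NP. The balanced model has a $(2n+3)$-approximation, and for no fixed $\epsilon>0$ does it have an $n^{1-\epsilon}$-approximation unless P=NP.

The first result comes from a 2-approximation for the bottleneck TSP on Gilmore–Gomory matrices with arbitrary nonnegative rates $f$ and $g$. This ratio is best possible unless P=NP. The previous ratio, due to Kao and Sanghi, is $2+\gamma\ge3$, where $\gamma$ bounds $f/g$ and $g/f$. Finally, when the vane measurements are independent and uniform on $[-1,1]$, we prove that the bottleneck assignment bound is exact with probability tending to one, and we find the limiting distribution of the optimum.

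## 1 Introduction

A mechanic overhauling a turbine must arrange a set of slightly unequal vanes in a ring so that the gaps between neighbours are as alike as possible. She could try to make the worst gap as good as she can, or she could try to bring the worst gap and the best gap close together. LaRusic [12] offers her both objectives, on the same cost matrix, and they sound almost interchangeable. We ask what an efficient algorithm can promise her under each.

### 1.1 Problem Definitions

Each vane $v\in\{1,\dots,n\}$, $n\ge2$, has measurements $A_v$ and $B_v$. Placing $w$ directly after $v$ creates a flow area $A_v+B_w$, whose *deviation* from the mean area is

$$x_{vw}=A_v+B_w-\bar d,\qquad \bar d=\frac1n\sum_v(A_v+B_v).$$

The deviations along any tour $H$ of the vanes sum to zero. We consider minimizing

$$\max_{(v,w)\in H}x_{vw}^2, \tag{1}$$

$$\max_{(v,w)\in H}x_{vw}^2-\min_{(v,w)\in H}x_{vw}^2, \tag{2}$$

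$$\max_{(v,w)\in H}x_{vw}-\min_{(v,w)\in H}x_{vw}. \tag{3}$$

The *bottleneck vane problem* (1) and the *balanced vane problem* (2) are models (1.13) and (1.14) of [12]. The *spread problem* (3) is the balanced TSP on the areas themselves. We include it as a more tractable substitute for (2).

Problem (1) belongs to an older family. In the model of Gilmore and Gomory [7], a machine begins job $v$ in state $\alpha_v$ and finishes it in state $\beta_v$. Running $w$ after $v$ costs

$$c_{vw}=\begin{cases}\int_{\beta_v}^{\alpha_w}f(t)\,dt&\text{if }\alpha_w\ge\beta_v,\\[2pt] \int_{\alpha_w}^{\beta_v}g(t)\,dt&\text{otherwise.}\end{cases}$$

The *Gilmore–Gomory bottleneck TSP* (BTSP) asks for a tour whose largest cost is minimum.

Setting $\alpha_v=B_v$, $\beta_v=\bar d-A_v$ and $f=g=1$ gives $x_{vw}=\alpha_w-\beta_v$ and $c_{vw}=|x_{vw}|$. Conversely, any states with $\sum\alpha_v=\sum\beta_v$ arise in this way, from $A_v=-\beta_v$ and $B_v=\alpha_v$.

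**Assumptions.** Throughout, $f,g\ge0$. The input to an approximation algorithm consists of rational states and costs. A $\rho$-approximation is a polynomial-time algorithm whose tour has at most $\rho$ times the optimal objective value.

### 1.2 Previous Work

Gilmore and Gomory [7] solved the total-cost problem in 1964. They also solved the bottleneck problem when $g=0$, leaving the general case open. Vairaktarakis [16] proved it NP-hard. The best guarantee we know of is Kao and Sanghi's $(2+\gamma)$-approximation [10], which assumes $1/\gamma\le f/g\le\gamma$. It gives ratio 3 when $f=g$, and hence ratio 9 for (1).

Plante, Lowe and Chandrasekaran [13] modelled vane sequencing with the sum of squared deviations, which is a TSP on a product matrix. That problem is NP-hard by a theorem of Sarvanov [14]. Deineko, Shabtay and Steiner [4] proved that a subtour patching heuristic is asymptotically optimal for product matrices, and observed that it is often exactly optimal on random data. For (1), LaRusic found the bottleneck assignment (BAP) bound to be exact on all twenty of his random instances [12, Table 3.9]. We know of no approximation results for (2).

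### 1.3 Our Contributions

| Problem | Earlier ratio | Our ratio | NP-hard ratio (any fixed $\epsilon>0$) |
|---|---|---|---|
| Gilmore–Gomory BTSP, $f,g\ge0$ | $2+\gamma$ [10] | $2$ | $2-\epsilon$ |
| Bottleneck vane problem (1) | $9$, from [10] | $4$ | $4-\epsilon$ |
| Balanced vane problem (2) | none known | $2n+3$ | $n^{1-\epsilon}$ |
| Spread problem (3) | $3$, from [10] as in Corollary 1 | $2$ | $3/2-\epsilon$ |

Section 2 treats the bottleneck and spread problems, and Section 3 the balanced problem. Section 4 explains LaRusic's observation on random instances.

We use the classical theory of patching subtours with pyramidal cycles [1, 2, 7, 8], proving the facts we need, within the threshold framework of Hochbaum and Shmoys [9]. The new step is to pack disjoint intervals that no good tour can use in full, and to avoid all of them at once by matroid intersection. A greedy packing followed by matroid intersection was used for the matroid center problem by Chen, Li, Liang and Wang [3].

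## 2 The Bottleneck Problem

Sort the finishing states as $b_1\le\dots\le b_n$ and call them *rows*. Sort the starting states as $a_1\le\dots\le a_n$ and call them *columns*. Each job owns one row and one column. Let $\varphi(j)$ be the row of the job that owns column $j$.

An *assignment* is a permutation $\sigma$ of $\{1,\dots,n\}$. It uses the *cells* $(i,\sigma(i))$, meaning that the owner of row $i$ is followed by the owner of column $\sigma(i)$. Thus $\sigma$ is a tour exactly when the composition $\varphi\sigma$ is a single cycle.

Let $F$ and $G$ be indefinite integrals of $f$ and $g$. Both are nondecreasing, and cell $(i,j)$ costs $\max\{P(i,j),Q(i,j)\}$, where

$$P(i,j)=F(a_j)-F(b_i),\qquad Q(i,j)=G(b_i)-G(a_j).$$

The function $P$ is nonincreasing in $i$ and nondecreasing in $j$. The reverse holds for $Q$.

### 2.1 Necessary Conditions for a Tour

Fix a threshold $\delta\ge0$. A cell is *allowed* if it costs at most $\delta$, and a permutation is allowed if all its cells are.

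**Lemma 1.**

(a) *If some assignment is allowed, then every diagonal cell $(k,k)$ is allowed.*

(b) *Suppose the diagonal is allowed and $(i,j)$ is allowed. Then $(i',j')$ is allowed whenever $i\le i'\le j'\le j$ or $j\le j'\le i'\le i$.*

*Proof.* (a) By counting, every assignment $\sigma$ has a row $i\le k$ with $\sigma(i)\ge k$, and a row $i'\ge k$ with $\sigma(i')\le k$. Hence

$$P(k,k)\le P(i,\sigma(i)),\qquad Q(k,k)\le Q(i',\sigma(i')). \tag{4}$$

(b) In the first case $P(i',j')\le P(i,j)$ and $Q(i',j')\le Q(i',i')$. In the second case $Q(i',j')\le Q(i,j)$ and $P(i',j')\le P(i',i')$. ∎

In Lemmas 2, 4 and 5 we assume that the diagonal is allowed.

The pair $\{k,k+1\}$ is called *link* $k$, and the links of an interval $[l,r]$ are $l,\dots,r-1$. An assignment $\sigma$ *crosses* link $k$ if it does not map $\{1,\dots,k\}$ onto itself. In that case there are rows $h,h'$ with $h\le k<\sigma(h)$ and $\sigma(h')\le k<h'$.

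A *pyramidal cycle* on $[l,r]$ is a cyclic permutation of the interval that ascends from $l$ to $r$ and then descends to $l$. For $l=r$ it is a fixed point. An interval is *feasible* if it has an allowed pyramidal cycle. Feasibility can be tested, and a cycle found, in $O(n^2)$ time by the usual dynamic program [8]. It scans the interval and records the possible pairs of endpoints of the ascending and descending paths.

**Lemma 2.** *If an allowed assignment $\sigma$ crosses every link of $[l,r]$, then $[l,r]$ is feasible. Moreover, every subinterval of a feasible interval is feasible.*

*Proof.* We may assume $l<r$. Put

$$X=\{l,r\}\cup\{i:l<i<r,\ \sigma(i)>i\},\qquad Y=\{l,r\}\cup\{i:l<i<r,\ \sigma(i)\le i\}.$$

Consider the cycle that ascends through $X$ and descends through $Y$.

Let $i<i'$ be consecutive in $X$. Link $i'-1$ is crossed, so some $h$ has $h<i'\le\sigma(h)$. This $h$ is not strictly between $i$ and $i'$, since it would then belong to $X$. Thus $h\le i$, and $(i,i')$ is allowed by Lemma 1(b).

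Let $i<i'$ be consecutive in $Y$. Link $i$ is crossed, so some $h$ has $\sigma(h)\le i<h$. The same reasoning gives $h\ge i'$, and $(i',i)$ is allowed.

For the second statement, extend an allowed pyramidal cycle by the identity. The resulting assignment is allowed and crosses every link of the cycle's interval, so the first statement applies. ∎

The *patching graph* has one vertex for each cycle of $\varphi$. Link $k$ is an edge joining the cycles that contain $k$ and $k+1$. The *runs* of a set $T$ of links are the maximal intervals all of whose links lie in $T$. The runs, including those with a single index, partition $[1,n]$. The next lemma is classical [1, 8].

**Lemma 3.**

(a) *The links crossed by a tour form a connected spanning subgraph of the patching graph.*

(b) *If $T$ is a spanning tree of the patching graph and $\sigma$ acts as a pyramidal cycle on every run of $T$, then $\sigma$ is a tour.*

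*Proof.* (a) Let $\sigma$ be the tour, and let $S$ be the union of the cycles in one component of the subgraph. Then $\varphi(S)=S$. Also, $S$ is a union of runs of the crossed links, and $\sigma$ maps each such run onto itself. Hence $\varphi\sigma(S)=S$, so $S=[1,n]$.

(b) Let $\tau_k$ transpose $k$ and $k+1$. In a pyramidal cycle $\pi$ on $[l,r]$ with $l<r$, the index $r-1$ is next to $r$. Deleting $r$ leaves a pyramidal cycle $\pi'$, and $\pi$ equals $\pi'\tau_{r-1}$ or $\tau_{r-1}\pi'$. By induction, $\sigma$ is a product of the $\tau_k$, $k\in T$, each used once.

Multiply $\varphi$ by these factors in turn. Since $T$ is a tree, each factor transposes elements of two different current cycles, and so merges those cycles. One cycle remains at the end. ∎

### 2.2 An Approximate Feasibility Oracle

By Lemmas 2 and 3, an allowed tour exists exactly when some spanning tree has only feasible runs. We settle for runs made of two feasible pieces.

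**Lemma 4.** *If $l<m<r$ and both $[l,m]$ and $[m,r]$ are feasible, then $[l,r]$ has a pyramidal cycle whose cells cost at most $2\delta$.*

*Proof.* Take an allowed pyramidal cycle on each piece. Together they give an ascending path from $l$ to $r$ and a descending path from $r$ to $l$. Both paths visit $m$, and removing $m$ from either one produces a pyramidal cycle on $[l,r]$.

If $a_m\ge b_m$, then $P(m,m)\ge0$. Replace the ascending cells $(i,m),(m,j)$ by $(i,j)$. We have

$$P(i,j)=P(i,m)+P(m,j)-P(m,m)\le2\delta,\qquad Q(i,j)\le Q(i,i)\le\delta.$$

If $a_m<b_m$, then $Q(m,m)\ge0$. Replace the descending cells $(i,m),(m,j)$ by $(i,j)$. Now

$$Q(i,j)=Q(i,m)+Q(m,j)-Q(m,m)\le2\delta,\qquad P(i,j)\le P(i,i)\le\delta.$$

In both cases every other cell is allowed. ∎

We next choose a family of infeasible intervals, called *blocks*. Set $r_0=1$. For $t=1,2,\dots$, as long as $[r_{t-1},n]$ is infeasible:

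- let $r_t$ be the smallest index for which $[r_{t-1},r_t]$ is infeasible;
- let $s_t$ be the largest index for which $[s_t,r_t]$ is infeasible.

Block $t$ is $[s_t,r_t]$. Single indices are feasible, so $r_{t-1}\le s_t<r_t$. In particular, no two blocks share a link.

**Lemma 5.** *If $[l,r]$ contains no block, then it is feasible, or there is an index $m$ with $l<m<r$ such that $[l,m]$ and $[m,r]$ are feasible.*

*Proof.* Suppose $[l,r]$ is infeasible. By Lemma 2, so is every interval containing it. The construction therefore cannot stop while $r_t\le l$. Let $t$ be the first index with $r_t>l$.

The interval $[r_{t-1},r]$ contains $[l,r]$, so $r_t\le r$. Since $[l,r]$ does not contain block $t$, we have $l>s_t$. Hence $[l,r_t]$ is feasible, and in particular $r_t<r$.

If $[r_t,r]$ were infeasible, block $t+1$ would exist and lie inside it. So $[r_t,r]$ is feasible, and we take $m=r_t$. ∎

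The oracle for a threshold $\delta$ is as follows.

1. If some diagonal cell is not allowed, answer "no".
2. Construct the blocks.
3. Find a spanning tree $T$ of the patching graph that omits at least one link of every block. If there is none, answer "no".
4. On each run of $T$, construct a pyramidal cycle with costs at most $2\delta$, using Lemmas 4 and 5. Return the resulting assignment.

### 2.3 Approximation Algorithm

**Theorem 1.** *The Gilmore–Gomory BTSP with $f,g\ge0$ has a 2-approximation that uses $O(n^3\log n)$ operations.*

*Proof.* If the oracle reaches step 4, no run of $T$ contains a block. Lemmas 4 and 5 then supply the required cycles. By Lemma 3(b) the output is a tour, and its costs are at most $2\delta$.

Suppose an allowed tour exists. Step 1 passes by Lemma 1(a). The links crossed by the tour contain a spanning tree by Lemma 3(a). They omit a link of every block by Lemma 2, because blocks are infeasible. Thus step 3 succeeds. An answer of "no" therefore proves that the optimum exceeds $\delta$.

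Let $z_1<\dots<z_p$ be the distinct cell costs. The oracle succeeds at $z_p$. Binary search finds an index $k$ such that the oracle succeeds at $z_k$, and either $k=1$ or it answers "no" at $z_{k-1}$. This does not require its answers to be monotone. The optimum is at least $z_k$, and we hold a tour with costs at most $2z_k$.

It remains to bound the time. Steps 2 and 4 use $O(n)$ feasibility tests. Since the blocks share no links, the link sets that omit a link of every block are the independent sets of a partition matroid. Step 3 is thus solved by finding a largest set independent in both this matroid and the graphic matroid of the patching graph. The matroid intersection algorithm [5] does so with fewer than $n$ augmentations, each taking $O(n^2)$ time for these two matroids. The oracle is called $O(\log n)$ times. ∎

**Corollary 1.** *Problem (1) has a 4-approximation, and problem (3) has a 2-approximation.*

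*Proof.* For (1), apply Theorem 1 with $f=g=1$ and square the costs.

For (3), try every pair $L\le U$ of deviations. Put $\mu=(L+U)/2$ and add $\mu$ to every finishing state, so that the costs become $|x_{vw}-\mu|$. Apply Theorem 1, and keep the best tour over all pairs. When $L$ and $U$ are the extreme deviations of an optimal tour, the bottleneck optimum is at most $(U-L)/2$. The returned deviations then lie within $U-L$ of $\mu$, so their spread is at most $2(U-L)$. ∎

### 2.4 Problem Complexity

NP-hardness is known [16], but we need the size of the gap. The reduction below adapts the one behind Sarvanov's theorem [8, 14], and we claim no novelty for its gadget.

**Theorem 2.** *Unless P=NP, there is no approximation with constant ratio below 2 for the Gilmore–Gomory BTSP with $f=g=1$, below 4 for (1), or below $3/2$ for (3).*

*Proof.* The Hamiltonian path problem is NP-complete on cubic graphs [6]. Given such a graph, assign four consecutive indices to its $t$-th edge $uv$. Give them the states $a_k=b_k=5t+1,\dots,5t+4$ and the labels $u^*,u,v,v^*$, in that order. Let $\varphi$ have one cycle for each label, consisting of the three indices with that label. Since $\sum a_k=\sum b_k$, this is a vane instance.

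Suppose there is a Hamiltonian path. Choose the middle link of each path edge. For each vertex $u$, also choose the link $u^*u$ of one edge at $u$ that is not on the path. The chosen links are pairwise disjoint and form a spanning tree of the patching graph. Lemma 3(b) gives a tour with deviations in $\{-1,0,1\}$.

Conversely, a tour with such deviations moves each index by at most one place, within its group of four. It is therefore a product of disjoint adjacent transpositions, and the links it crosses are disjoint. By Lemma 3(a) they connect the patching graph. The label $u^*$ is adjacent only to $u$, so the crossed middle links connect the cubic graph. Also, some link $u^*u$ is crossed, which excludes the middle link of one edge at $u$. We obtain a connected spanning subgraph of maximum degree two, and this contains a Hamiltonian path.

So if there is no Hamiltonian path, every tour has a deviation of absolute value at least 2. The deviations are integers summing to zero, so their spread is then at least 3. The three gaps are 1 against 2, 1 against 4, and 2 against 3. ∎

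## 3 The Balanced Problem

Objective (2) is small when all deviations are close to $M$ or to $-M$, even if $M$ is large. This lets us fold the line of states into levels of length $M$ and draw two-dimensional figures in it.

### 3.1 Problem Complexity

**Theorem 3.** *Unless P=NP, problem (2) has no $n^{1-\epsilon}$-approximation for any fixed $\epsilon\in(0,1)$.*

*Proof.* Take a 3SAT formula with $N$ variables and $m$ clauses of three literals each. Set

$$K=(36(N+m))^{\lceil1/\epsilon\rceil},\qquad M=4K.$$

Note that $K$ is even and $K\ge12m$. We first specify the rows and columns, and then pair them into jobs.

*Variables.* Variable $i\in\{1,\dots,N\}$ has a *diamond* with levels $\ell=0,\dots,4K$. Level $\ell$ has a point on the $+$ side and a point on the $-$ side, with states

$$8KMi+\ell M\pm\min\{\ell,4K-\ell\}.$$

At levels $0$ and $4K$ the two sides share a single point. Points on even levels are rows, and points on odd levels are columns. A diamond has $4K$ of each. By symmetry, its row states and column states have equal sums.

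Joining consecutive levels along each side gives an even cycle whose edges have length $M\pm1$. This cycle has two perfect matchings, $S^+$ and $S^-$. The matching $S^+$ joins level $\ell$ to level $\ell+1$ on the $+$ side for even $\ell$, and on the $-$ side for odd $\ell$. It represents "true", and $S^-$ represents "false".

*Hub.* Add $4KN+2$ rows with state $0$ and equally many columns, half with state $M$ and half with state $-M$. All row states and all column states now have equal sums, so any pairing gives a vane instance. Its size is $n=8KN+2$.

*Jobs.* Number the literal occurrences $t=0,\dots,3m-1$. In the diamond of the variable of occurrence $t$, choose the row $p_t$ on level $K+4t$ and the column $q_t$ on level $K+4t+1$. Take both on the $-$ side if the literal is positive, and on the $+$ side if it is negative. These levels lie in $[K,2K]$. The edge $p_tq_t$ belongs to the variable's matching exactly when the literal is false.

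For a clause with occurrences $t,t',t''$, form three *clause jobs* from the pairs

$$(q_t,p_{t'}),\qquad(q_{t'},p_{t''}),\qquad(q_{t''},p_t).$$

Pair every other diamond row with a hub column, and every other diamond column with a hub row. Pair the remaining hub rows and hub columns with each other.

*If the formula is satisfiable, some tour has value at most $4M$.* Match each diamond according to a satisfying truth assignment. Every job with a diamond row now has a successor, and the jobs fall into directed paths and cycles.

A job on a cycle has a diamond row and a diamond column, so it is a clause job. If literal $t$ is true, then $p_t$ is matched to a column on level $K+4t-1$, and no clause job owns such a column. A cycle would therefore pass through all three jobs of a clause whose literals are all false. Hence there are no cycles.

Every path begins with a hub column and ends with a hub row, so we can join the paths into a tour inside the hub. All absolute deviations lie in $[M-1,M+1]$, and the value is at most $(M+1)^2-(M-1)^2=4M$.

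*If some tour has value at most $KM$, the formula is satisfiable.* There are more hub rows than diamond columns, so the tour matches some hub row to a hub column. That cell has squared deviation $M^2$. Every deviation $x$ of the tour therefore satisfies

$$\bigl||x|-M\bigr|=\frac{|x^2-M^2|}{|x|+M}\le K. \tag{5}$$

The diamonds are more than $M+K$ away from each other and from the hub, so each is matched within itself. A row and a column of a diamond are an odd number of levels apart. If that number is at least three, their states differ by at least $3M-4K=2M$, violating (5). So only consecutive levels are matched. Counting upward from the single point on level $0$, exactly one matching edge joins each level to the next.

For $K\le\ell<2K$, an edge between opposite sides of levels $\ell$ and $\ell+1$ has length $M\pm(2\ell+1)$, again violating (5). In this range each matching edge stays on one side. Successive edges cannot share a point, so they alternate sides. Between levels $K$ and $2K$, the matching thus agrees with $S^+$ or with $S^-$, and this defines a truth assignment. If a clause were false, its three jobs would form a subtour. Hence the formula is satisfied.

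Finally, $n\le9KN$ and $K^\epsilon\ge36N$, so $n^{1-\epsilon}\le9NK^{1-\epsilon}\le K/4$. An $n^{1-\epsilon}$-approximation would return a tour of value at most $KM$ exactly when the formula is satisfiable. The construction takes polynomial time for fixed $\epsilon$. ∎

### 3.2 Approximation Algorithm

Levels can also be recovered from an arbitrary instance. This shows that the exponent in Theorem 3 is best possible.

**Theorem 4.** *Problem (2) has a $(2n+3)$-approximation.*

*Proof.* Write the smallest and largest absolute deviations of an optimal tour as $M-h$ and $M+h$, where $0\le h\le M$. The optimum is $z^*=4Mh$. We try all $O(n^4)$ candidates for this pair, discard those for which the construction below fails, and return the best tour found. It suffices to analyze the correct pair.

*Case 1: $M\le2nh$.* The tour given by Corollary 1 for problem (1) has all squared deviations at most

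$$4(M+h)^2=4(M^2+2Mh+h^2)\le4(2n+3)Mh=(2n+3)z^*.$$

Its value under (2) is no larger.

*Case 2: $M>2nh$.* Let $\Gamma$ be the bipartite graph joining a row to a column when the distance between their states lies in $[M-h,M+h]$. Write $y(p)$ for the state of a vertex $p$. Choose a spanning tree in each component. Assign integer levels $\lambda$ so that, along each tree edge, the end with the larger state is one level higher. Summing along a tree path gives

$$\bigl|y(p)-y(q)-(\lambda(p)-\lambda(q))M\bigr|\le(2n-1)h \tag{6}$$

for any $p,q$ in the same component. If $pq$ is any edge of $\Gamma$ with $y(p)>y(q)$, it follows that $|\lambda(p)-\lambda(q)-1|\,M\le2nh<M$. So every edge joins consecutive levels.

Call the vertices of one level in one component a *class*. By parity, a class consists only of rows or only of columns. Every perfect matching of $\Gamma$ has the same number of edges between two given classes, since these numbers are determined by counting upward from the lowest level of each component.

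Find any perfect matching of $\Gamma$ and form a directed multigraph $D$ on the classes. Each matching edge gives an arc from the class of its row to the class of its column. Each job gives an arc from the class of its column to the class of its row. The multigraph does not depend on the matching chosen, so the optimal tour shows that it has an Euler circuit.

Find any Euler circuit of $D$. It alternates between job arcs and matching arcs, and so lists the jobs in a cyclic order. If $w$ follows $v$, the row of $v$ and the column of $w$ lie on consecutive levels of one component. By (6), $|x_{vw}|$ is within $(2n-1)h<M$ of $M$. The value of this tour is at most $4M(2n-1)h=(2n-1)z^*$. ∎

## 4 Random Nozzle Guide Vane Problems

We now take the distribution used in [12, Section 3.6]. The BAP bound is the minimum of objective (1) over all assignments. As in Karp's analysis of patching [11], we use the fact that an optimal assignment has the cycle structure of a uniformly random permutation.

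**Theorem 5.** *Let all $A_v$ and $B_v$ be independent and uniform on $[-1,1]$. With probability tending to one, an algorithm using $O(n\log n)$ operations finds a single tour that attains the BAP bound and is optimal for both (1) and (3). If $z_1^*$ and $z_3^*$ are the two optimal values and $W$ is a standard Brownian bridge, then, in distribution,*

$$n\,z_1^*\to8\max_t\Bigl(W(t)-\int_0^1W\Bigr)^2,\qquad \sqrt n\,z_3^*\to2\sqrt2\,\bigl(\max W-\min W\bigr).$$

*Proof.* Put $d_k=a_k-b_k$, $U=\max d_k$ and $L=\min d_k$. By (4), every assignment has a deviation at least $U$ and a deviation at most $L$. A tour with all deviations in $[L,U]$ therefore has the claimed optimality properties, with values $\max\{U^2,L^2\}$ and $U-L$.

Call link $k$ *good* if $a_{k+1}-b_k\le U$ and $a_k-b_{k+1}\ge L$. Since $a_k-b_{k+1}\le d_k\le a_{k+1}-b_k$, both deviations then lie in $[L,U]$. The algorithm sorts the states and seeks a spanning tree of the patching graph among the good links with odd $k$. These links are disjoint, so such a tree gives a tour with deviations in $[L,U]$ by Lemma 3(b).

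*Almost all links are good.* We use the following classical fact [15, Chapter 3]. The order statistics $\xi_{n,1}\le\dots\le\xi_{n,n}$ of uniform samples from $[0,1]$ can be realized on one probability space so that $\sqrt n(\xi_{n,\lceil nt\rceil}-t)$ converges uniformly in $t\in(0,1]$, almost surely, to a Brownian bridge.

Apply this independently to the samples $(B_v+1)/2$ and $(1-A_v)/2$. Since $\sum d_k=0$, we obtain, uniformly in $t$,

$$\sqrt n\,d_{\lceil nt\rceil}\to Z(t)=2\sqrt2\Bigl(W(t)-\int_0^1W\Bigr). \tag{7}$$

The limiting bridges are continuous, so the largest spacing $\Delta$ between consecutive $a_k$ or consecutive $b_k$ satisfies $\sqrt n\,\Delta\to0$.

If link $k$ is not good, then $d_k$ is within $\Delta$ of $U$ or of $L$. For any $\eta>0$, the upper limit of the fraction of such links is thus at most the measure of the set where $Z$ is within $\eta$ of its maximum or minimum. Almost surely $Z$ attains each extreme at a single point, so this measure tends to zero with $\eta$. Hence the number $u$ of indices not covered by a good odd link satisfies $u/n\to0$ in probability.

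*The good odd links connect the patching graph.* Condition on the order statistics of both samples. They determine $\bar d$ and the good links, while $\varphi$ remains uniformly distributed. If the links fail to connect the graph, some set $S$ with $1\le|S|\le n/2$ satisfies $\varphi(S)=S$ and splits no good odd link. A given $s$-set is invariant with probability $1/\binom ns$. The failure probability is therefore at most $\sum_{1\le s\le n/2}p_s$, where $p_s$ is the probability that a uniformly random $s$-set splits no good odd link.

Reveal such a random set in rounds. In each round, reveal a random new element and, if it is covered, check that its partner is in the set and reveal that too. Given that all earlier rounds succeeded, the new element is uncovered with probability at most $2u/n$. If it is covered, its partner is in the set with probability at most $s/n$. At least $s/2$ rounds must succeed, so for $u\le n/8$,

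$$p_s\le\Bigl(\frac{2u+s}{n}\Bigr)^{s/2}\le\Bigl(\frac34\Bigr)^{s/2}.$$

When $u/n\to0$, each $p_s$ tends to zero, and so does their sum by dominated convergence. The algorithm thus succeeds with probability tending to one. The two limit laws now follow from (7). ∎

Rounding the costs monotonically, as in the experiments of [12], preserves equality with the BAP bound.

## 5 Conclusions

Unless P=NP, the best constant ratio for the Gilmore–Gomory BTSP with nonnegative rates is exactly 2, with no restriction on how unequal the rates may be. For the mechanic, the choice of model matters a great deal. She can always find an assembly whose worst absolute deviation is at most twice the best possible, and on large uniformly random instances she can usually find an optimal one. Balancing the squared deviations, on the other hand, is NP-hard to approximate within $n^{1-\epsilon}$.

If she wants a balanced objective, she can balance the areas themselves, as in (3), and recover a ratio of 2. We have not determined the best ratio for that problem. Unless P=NP, it lies between $3/2$ and $2$.
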